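# The optimal convergence factor of the single-step HSS method with variable preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the preconditioned single-step HSS (SHSS) iteration can converge for a non-Hermitian positive definite matrix $A=H+S$ of order $n$. The Hermitian positive definite preconditioner is arbitrary and may change at every step, but it may not depend on the right-hand side or the initial guess. The optimal asymptotic convergence factor is exactly $|\det S/\det A|^{1/n}$ if $\mathrm iS$ is definite, and zero otherwise. In the definite case, no fixed preconditioner reaches this value unless $S$ is a multiple of $H$. For every such $A$, with $\mathrm iS$ definite or not, and every tolerance $\varepsilon\le 1/2$ in a natural weighted norm, we also determine the least number of steps up to an absolute constant factor. The matching construction uses the eigenvectors of $H^{-1}S$. It shows that the lower bounds are sharp and is not proposed as a practical solver.

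*Keywords:* Non-Hermitian matrix; SHSS method; Variable preconditioning; Lower bound; Lower spectral radius

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n},\tag{1.1}$$

where $H=\frac12(A+A^*)$ is positive definite and $S=\frac12(A-A^*)$. The HSS method of Bai, Golub and Ng [1] alternates between solves with $\alpha I+H$ and $\alpha I+S$. The SHSS method of Li and Wu [2] keeps only the first solve. They proved that the shift $\alpha^*=\sigma_{\max}^2/\lambda_{\min}$ gives a convergence factor of at most $\sigma_{\max}/\sqrt{\lambda_{\min}^2+\sigma_{\max}^2}$, where $\lambda_{\min}=\lambda_{\min}(H)$ and $\sigma_{\max}=\|S\|_2$. They also suggested replacing $I$ by a Hermitian positive definite matrix, which gives the preconditioned SHSS (PSHSS) method; see also [3,4]. We absorb the shift into this matrix and allow it to vary.

**The PSHSS method with variable preconditioning:** Choose Hermitian positive definite matrices $V_1,V_2,\ldots$, depending only on $A$. Starting from any $x^{(0)}$, solve

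$$(V_k+H)x^{(k)}=(V_k-S)x^{(k-1)}+b,\qquad k=1,2,\ldots.\tag{1.2}$$

Write the eigenvalues of $-\mathrm iH^{-1}S$ as $\tan\theta_j$, with $\frac\pi2>\theta_1\ge\cdots\ge\theta_n>-\frac\pi2$. The $\theta_j$ are the *phases* of $A$ [5]. The preconditioned form of the bound in [2] is smallest for a multiple of $H$, where it equals

$$\delta=\frac{\mu}{\sqrt{1+\mu^2}}=\max_j|\sin\theta_j|,\qquad \mu=\rho(H^{-1}S).\tag{1.3}$$

The same number is the best value of Spillane's bound for minimal residual iterations with Hermitian preconditioning [6]. The recent analysis of Richardson's iteration in [7] also uses the extreme phases. To our knowledge, (1.3) is the best general guarantee available for (1.2), and the true optimum has not been determined.

In this paper, we show that the optimum is a mean over the phases rather than a maximum. If $\mathrm iS$ is definite, the optimal asymptotic convergence factor of (1.2) is

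$$g=\Big(\prod_{j=1}^n|\sin\theta_j|\Big)^{1/n}=\left|\frac{\det S}{\det A}\right|^{1/n}.\tag{1.4}$$

For every $A$ in (1.1), a truncated version of this mean gives the least number of steps within a factor of 91, for tolerances at most $1/2$ in the norm defined below. Only steps are counted, and the cost of the preconditioners is unrestricted.

The construction exchanges slowly and rapidly decaying error components. This mechanism is known from the theory of the lower spectral radius, where Bochi and Morris [8] use it to reach determinant bounds after perturbing a set of matrices. Here no perturbation is allowed. We show that twelve steps of (1.2) can perform an exchange to any accuracy, with bounded growth, for any two positive phases. The exchanges are then arranged by an argument from preemptive scheduling, in the manner of Gonzalez and Sahni [9].

## 2. Convergence analysis

The iteration matrix of a step of (1.2) is

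$$T_V=(V+H)^{-1}(V-S)=I-(V+H)^{-1}A.$$

Let $\Theta=\operatorname{diag}(\theta_j)$, and write $H^{-1/2}SH^{-1/2}=\mathrm iU(\tan\Theta)U^*$ with $U$ unitary. With $X=(\sec\Theta)^{1/2}U^*H^{1/2}$ and $D=e^{\mathrm i\Theta}$, we have

$$A=X^*DX,\qquad H=X^*(\cos\Theta)X,\qquad S=\mathrm iX^*(\sin\Theta)X.$$

We measure errors in the norm $\|x\|_G=\|Xx\|_2$, where $G=X^*X$. Since $A^*G^{-1}A=G$, this is also the $G^{-1}$-norm of the residual. Define

$$\varrho_k=\inf_{V_1,\ldots,V_k\succ0}\|T_{V_k}\cdots T_{V_1}\|_G,$$

and let $N(A,\varepsilon)$ be the least $k$ for which some such product has $G$-norm at most $\varepsilon$. Complex conjugation of $A$ negates the phases and preserves both quantities. We therefore assume throughout that **$A$ has at least as many positive phases as negative ones**.

In the new coordinates,

$$XT_VX^{-1}=I-PD,\qquad P=X(V+H)^{-1}X^*,\tag{2.1}$$

and $V\succ0$ corresponds exactly to $0\prec P\prec\sec\Theta$. We call $I-PD$ an *admissible step* if $0\preceq P\preceq\sec\Theta$. We shall use the following facts.

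- Every admissible step is a limit of matrices (2.1) with $V\succ0$.
- The identity is admissible, so $\varrho_k$ is nonincreasing.
- Admissible steps on disjoint sets of coordinates can be performed simultaneously.
- For $t\ge0$, the matrix $P=tuu^*$ gives an admissible step if and only if $t\operatorname{Re}(u^*Du)\le1$.

The first two lemmas concern a pair of coordinates.

**Lemma 2.1.** *Let $D=\operatorname{diag}(e^{\mathrm i\beta},e^{\mathrm i\gamma})$ with $0<\beta<\frac\pi2$ and $|\gamma|<\frac\pi2$, and put $\omega=e^{\mathrm i(\gamma-\beta)}$. There are $r\in(0,2]$ and $\xi\in\mathbb C$ such that, whenever $|z|=1$, the matrix*

$$F(z)=-r\begin{pmatrix}0&\omega\bar z\\ z&\xi\end{pmatrix}$$

*is the fourth power of an admissible step. For $z=1$, the corresponding $P$ is real.*

**Proof.** Put $\psi=(\pi+\beta-\gamma)/4\in(0,\frac\pi2)$. For $r\ge0$, let $w=e^{\mathrm i\beta}+r^2e^{\mathrm i\gamma}$ and $\phi=\arg w\in(-\frac\pi2,\frac\pi2)$. We have $\phi>0$ exactly on an interval $[0,r_0)$, where $0<r_0\le\infty$. On this interval, the function

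$$h(r)=\frac{\sin\phi}{\sin(\phi+\psi)}$$

is continuous, positive and at most $1/\cos\psi$. If $r_0$ is finite, then $h(r)\to0$ as $r\to r_0$. Hence $h(r)^2=r$ for some $r\in(0,r_0)$, which we now fix.

To see that $r\le2$, suppose that $r\ge1$. If $\beta\le\gamma$, then $\psi\le\pi/4$. If $\beta>\gamma$, then $\phi\le(\beta+\gamma)/2$. In both cases $\phi+\psi<3\pi/4$. Thus $h\le1$ when $\phi+\psi\le\pi/2$, and $h\le\sqrt2$ otherwise. This gives $r=h^2\le2$.

Now take

$$u=(1,rz)^T,\qquad t=\frac{\sin\psi}{|w|\sin(\phi+\psi)},\qquad P=tuu^*.$$

Then $u^*Du=w$ and $1-tw=he^{-\mathrm i\psi}$. The step is admissible because $t\operatorname{Re}w=1-h\cos\psi<1$. Moreover, $(1-tw)^4=-r^2\omega$ and $1+r^2\omega=e^{-\mathrm i\beta}w$. Therefore

$$(I-PD)^4=I-\frac{1-(1-tw)^4}{w}\,uu^*D=I-e^{-\mathrm i\beta}uu^*D=F(z),$$

with $\xi=(r^2\omega-1)/r$. □

**Lemma 2.2.** *Let $D$ be as in Lemma 2.1.*

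(i) *If $\gamma>0$, some product of twelve admissible steps has zero diagonal and off-diagonal entries of modulus at most $8$.*

(ii) *If $\gamma\le0$, some product of six admissible steps is zero.*

**Proof.** (i) Lemma 2.1, with the coordinates interchanged, shows that

$$F'=-r'\begin{pmatrix}\xi'&1\\ \bar\omega&0\end{pmatrix}$$

is a product of four admissible steps for some $r'\in(0,2]$ and $\xi'\in\mathbb C$. By symmetry, we may assume $|\xi'|\le|\xi|$. For $|y|=|z|=1$, multiplication gives

$$F(y)F'F(z)=-r^2r'\begin{pmatrix}0&\omega\bar y\bar z\\ yz& y\bar z\,[\omega\xi'+(z+\bar y)\xi]\end{pmatrix}.$$

The sums $z+\bar y$ fill the closed disc of radius 2, so the bracket can be made zero. The off-diagonal entries have modulus $r^2r'\le8$.

(ii) By conjugating and interchanging the coordinates if necessary, we may assume $\beta\ge-\gamma$. Put

$$Q(v)=\operatorname{Im}(v^*Dv)=|v_1|^2\sin\beta+|v_2|^2\sin\gamma.$$

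If $v\ne0$ and $Q(v)=0$, then $P=vv^*/(v^*Dv)$ gives an admissible step that annihilates $v$. Its range is the kernel of $v^*D$.

Take this as the first step, with $v=(\sqrt{-\sin\gamma},\sqrt{\sin\beta})^T$. The range is spanned by

$$x=\big(e^{-\mathrm i\beta}\sqrt{\sin\beta},\,-e^{-\mathrm i\gamma}\sqrt{-\sin\gamma}\big)^T,\qquad Q(x)=\sin^2\beta-\sin^2\gamma\ge0.$$

Choose $|z|=1$ with $|zx_1+\xi x_2|\ge|x_1|$. Then

$$Q(F(z)x)\le r^2\big(|x_2|^2\sin\beta+|x_1|^2\sin\gamma\big)=0.$$

Write $F(z)=(I-P_0D)^4$ as in Lemma 2.1. By continuity, $Q((I-\lambda P_0D)^4x)=0$ for some $\lambda\in[0,1]$. After these four admissible steps, the remaining vector is either zero or can be annihilated by a sixth step. □

The next lemma shares different decay rates equally among the error components, moving each component at most twice.

**Lemma 2.3.** *Let $s_1,\ldots,s_p$ be real numbers with mean $\bar s$. There are right-continuous step functions $f_1,\ldots,f_p:[0,1]\to\{1,\ldots,p\}$ whose values are distinct at every point and which satisfy*

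$$\int_0^1s_{f_j(t)}\,dt=\bar s,\qquad j=1,\ldots,p.$$

*Each function has at most two jumps, and there are at most $p-1$ jump points in all.*

**Proof.** We may assume $\bar s=0$. Call the integral the *weight* of a function. We start from the $p$ constant functions and repeatedly exchange two functions on an interval $[u,1]$. This preserves distinctness and the total weight zero.

At each stage, one function is *active*. It equals $j_-$ on $[0,t)$ and $j_+$ on $[t,1]$, where $s_{j_-}\le0\le s_{j_+}$. Every other function is either an *unused* constant, or is *finished*, with weight zero and at most two jumps. Initially $t=0$, and $s_{j_-}$ and $s_{j_+}$ are the smallest and largest of the numbers. Suppose that an unused function remains.

If the active weight is nonnegative, some unused constant $l$ has $s_l\le0$. Exchanging it with the active function at $u\in[t,1]$ produces functions with successive values $(j_-,j_+,l)$ and $(l,j_+)$. The first has nonpositive weight for $u=t$ and nonnegative weight for $u=1$.

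If the active weight is negative, some unused constant $l$ has $s_l>0$. An exchange at $u\in[0,t]$ produces $(l,j_-,j_+)$ and $(j_-,l)$. The first has negative weight for $u=0$ and nonnegative weight for $u=t$.

In either case, choose $u$ so that the first function has weight zero. It becomes finished, and the second becomes active. After $p-1$ exchanges no unused function remains, so the active function also has weight zero. □

We can now prove the main result.

**Theorem 2.1.** *Let $A\in\mathbb C^{n\times n}$ have positive definite Hermitian part and at least as many positive phases as negative ones. For $0<\varepsilon<1$, put*

$$\tau_j=\max\{\sin\theta_j,\varepsilon\},\qquad g_\varepsilon=(\tau_1\cdots\tau_n)^{1/n}.$$

*Then*

$$\frac{\ln\varepsilon}{\ln g_\varepsilon}\le N(A,\varepsilon)\le\frac{\ln(2^{-12}\tau_n^{48}\varepsilon)}{\ln g_\varepsilon}+30.\tag{2.2}$$

*In particular, if $\varepsilon\le\frac12$, then*

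$$\frac{\ln\varepsilon}{\ln g_\varepsilon}\le N(A,\varepsilon)\le91\,\frac{\ln\varepsilon}{\ln g_\varepsilon}.\tag{2.3}$$

**Proof.** *Lower bound.* Let $T=I-PD$ with $P$ Hermitian. For every $x$,

$$\operatorname{Im}\big((Dx)^*Tx\big)=-x^*(\sin\Theta)x.$$

Hence $\|Tx\|_2\ge\sin\theta_j\,\|x\|_2$ on the span of the first $j$ coordinate vectors. The singular values of $T$, in decreasing order, therefore satisfy

$$\sigma_j(T)\ge\sin\theta_j,\qquad j=1,\ldots,n.\tag{2.4}$$

This is an instance of an inequality of Fan and Hoffman [10].

Suppose that $k$ such matrices satisfy $\|T_k\cdots T_1\|_2\le\varepsilon$. Let $d$ be the number of indices with $\sin\theta_j\le\varepsilon$, and put $\Delta=\prod_{j\le n-d}\sin\theta_j$. Let $\mathcal E_l$ be spanned by the first $n-d$ right singular vectors of $T_l$, and set

$$\mathcal F=\{x:\ T_{l-1}\cdots T_1x\in\mathcal E_l\ \text{ for } l=1,\ldots,k\}.$$

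Each condition has codimension at most $d$, so $f=\dim\mathcal F\ge n-kd$.

By (2.4), and since every $\sin\theta_j\le1$, the map $T_l$ is injective on $\mathcal E_l$ and multiplies volumes of any dimension there by at least $\Delta$. Following $\mathcal F$ through the $k$ steps gives $\varepsilon^f\ge\Delta^k$, which also holds if $f=0$. Consequently,

$$\varepsilon^n\ge\varepsilon^{f+kd}\ge(\Delta\varepsilon^d)^k=g_\varepsilon^{nk}.$$

This is the lower bound in (2.2).

*Upper bound.* We claim that, for every integer $m\ge0$, some product $R$ of $6+24m$ admissible steps satisfies

$$\|R\|_2\le2^{12}\tau_n^{-48}g_\varepsilon^{24m}.\tag{2.5}$$

For $m=0$, take $R=I$. Now let $m\ge1$, let $p$ be the number of positive phases, and put $q=n-p$.

If $q\ge p$, pair every positive phase with a nonpositive one so that all negative phases are used. Lemma 2.2(ii) annihilates all pairs simultaneously. Each remaining coordinate has phase zero and is annihilated by $P_{jj}=1$. Thus $R=0$ is possible.

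Assume $q<p$, and pair coordinate $j$ with coordinate $p+j$ for $1\le j\le q$. Use the first six steps to annihilate these pairs, leaving the other coordinates unchanged. It remains to follow the coordinate vectors $e_1,\ldots,e_p$. Define

$$s_j=\begin{cases}-\ln\varepsilon,&1\le j\le q,\\ -\ln\tau_j,&q<j\le p.\end{cases}$$

Up to order, this list is obtained from $(-\ln\tau_j)_{j=1}^n$ by deleting its $q$ smallest entries. Hence $\bar s\ge-\ln g_\varepsilon$, and $0<s_j\le-\ln\tau_n$ for all $j$.

Take the functions of Lemma 2.3. For $l=1,\ldots,m$, let $\pi_l$ be the permutation that sends $f_j((l-1)/m)$ to $f_j(l/m)$ for every $j$. The $l$th block of 24 steps performs the following operations on disjoint sets of coordinates, with identity steps wherever nothing is prescribed.

1. On the coordinates moved by $\pi_l$, write $\pi_l$ as a product of two involutions. This is possible because a cyclic shift is a product of two reflections. Carry out each involution by simultaneous exchanges from Lemma 2.2(i). Each moved $e_j$ is sent to a multiple of $e_{\pi_l(j)}$, with a multiplier of modulus at most 64.
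2. On a fixed coordinate $j\le q$ and its partner, apply Lemma 2.2(ii). This sends $e_j$ to zero.
3. On a fixed coordinate $q<j\le p$, take $P_{jj}=\cos\theta_j$ in all 24 steps. Since $|1-e^{\mathrm i\theta_j}\cos\theta_j|=\sin\theta_j$, the multiplier has modulus at most $e^{-24s_j}$.

Together, the $m$ blocks send $e_{f_j(0)}$ to $c_je_{f_j(1)}$ for some scalar $c_j$. At most two of the intervals $((l-1)/m,l/m]$ contain a jump of $f_j$, and each contributes a factor of at most 64. On the closure of every other interval $f_j$ is constant, so operation 2 or 3 applies. The values $s_{f_j}$ on these other intervals sum to at least $m\bar s+2\ln\tau_n$. Therefore

$$|c_j|\le64^2\exp\big(-24(m\bar s+2\ln\tau_n)\big)\le2^{12}\tau_n^{-48}g_\varepsilon^{24m}.$$

The indices $f_j(0)$ are distinct, as are the indices $f_j(1)$, so (2.5) follows.

Choose the least $m$ for which the right-hand side of (2.5) is strictly below $\varepsilon$. By continuity, the admissible steps can be replaced by steps with $V_l\succ0$ while the norm stays below $\varepsilon$. The number $6+24m$ is at most the upper bound in (2.2). Finally, (2.3) follows from $\varepsilon\le\frac12$ and $g_\varepsilon\ge\tau_n\ge\varepsilon$. □

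The optimal asymptotic convergence factor is $\lim_k\varrho_k^{1/k}$, which does not depend on the norm. The following corollary identifies it.

**Corollary 2.1.** *Let $A$ be as in Theorem 2.1.*

(i) *If $\mathrm iS$ is definite, then, with $g$ as in (1.4),*

$$g^k\le\varrho_k\le2^{12}(\sin\theta_n)^{-77}g^k\qquad\text{for all }k\ge1.\tag{2.6}$$

*In particular, $\lim_k\varrho_k^{1/k}=g$.*

(ii) *If $\mathrm iS$ is not definite, so that $q\ge1$ phases are nonpositive, then $\varrho_k=0$ for $k\ge91n/q$, and $\varrho_k>0$ for $k<n/q$.*

(iii) *If $\mathrm iS$ is definite and $A$ is complex symmetric, the limit in (i) is unchanged when all $V_k$ are required to be real.*

**Proof.** (i) All phases are positive. By (2.4), $|\det T_V|\ge g^n$, which gives the lower bound. For $k\ge6$, apply (2.5) with $\varepsilon\le\sin\theta_n$ and $m=\lfloor(k-6)/24\rfloor$, and use $24m\ge k-29$ and $g\ge\sin\theta_n$. For $k<6$, use $\varrho_k\le1$.

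(ii) The ratio $\ln\varepsilon/\ln g_\varepsilon$ is at most $n/q$ and tends to $n/q$ as $\varepsilon\to0$. Both claims follow from (2.3).

(iii) Here $X$ can be chosen real, so real $P$ corresponds to real $V$. When all phases are positive, nonreal $P$ occur in the construction only through the matrices

$$F(z)=ZF(1)Z^{-1},\qquad Z=\operatorname{diag}(1,z).$$

For $0<\theta<\frac\pi2$, consider the map

$$(t,t')\mapsto\log(1-te^{\mathrm i\theta})+\log(1-t'e^{\mathrm i\theta}),\qquad 0<t<t'<\cos\theta.$$

Its values have negative real part. Its partial derivatives $(t-e^{-\mathrm i\theta})^{-1}$ and $(t'-e^{-\mathrm i\theta})^{-1}$ are linearly independent over $\mathbb R$. Its image thus contains a disc with some centre $c$, $\operatorname{Re}c<0$, and radius $a>0$. Sums of $l$ values cover the disc with centre $lc$ and radius $la$.

Every sufficiently small $\zeta\ne0$ has a logarithm within distance $|\operatorname{Re}c|+\pi$ of $lc$, for an $l$ so large that $la$ exceeds this distance. Hence $\zeta$ is a product of scalar admissible steps.

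It follows that $\eta Z$ and $\eta Z^{-1}$ are products of admissible steps with real diagonal $P$, for some $\eta\in(0,1)$. Replacing $F(z)$ by $\eta^2F(z)$ proves Lemma 2.2(i) with real $P$, with twelve replaced by a number $L$ depending only on $A$. The proof of (2.5) then gives a product of $2Lm$ steps with norm at most $2^{12}(\sin\theta_n)^{-4L}g^{2Lm}$. Let $m\to\infty$. □

A fixed preconditioner is not enough to reach $g$. The proof uses a classical relation between phases and eigenvalue arguments; compare [5,11].

**Proposition 2.1.** *Suppose that all phases are positive, and let $\bar\theta$ be their arithmetic mean. Then $\rho(T_V)\ge\sin\bar\theta$ for every $V\succ0$. Moreover, $\sin\bar\theta>g$ unless $S$ is a multiple of $H$.*

**Proof.** For $P\succ0$, the matrix $PD$ is similar to $P^{1/2}DP^{1/2}$, so its eigenvalues lie in the open right half-plane. The sum of their principal arguments is continuous in $P$. It is congruent to $n\bar\theta$ modulo $2\pi$ because $\det P>0$, and it equals $n\bar\theta$ at $P=I$. It therefore always equals $n\bar\theta$.

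Thus some eigenvalue $\lambda$ has $\bar\theta\le\arg\lambda<\frac\pi2$, and $|1-\lambda|\ge\sin\bar\theta$. Strict concavity of $\ln\sin$ gives $\sin\bar\theta>g$ unless all phases coincide, that is, unless $S$ is a multiple of $H$. □

We add several remarks on these results.

- When $\mathrm iS$ is definite, all but at most $n-1$ blocks of the construction use $P=\cos\Theta$ throughout. This corresponds to $V_*=S^*H^{-1}S$, the matrix analogue of $\alpha^*=\sigma_{\max}^2/\lambda_{\min}$. Used alone, $V_*$ gives only $\rho(T_{V_*})=\delta$. The improvement to $g$ comes from a number of exchanges that stays bounded as $\varepsilon\to0$.
- In the same case, (2.4) and the choice $V_*$ show that $\varrho_1=\delta$. Thus (1.3) is exactly the optimum for one step. It follows also that the constant in (2.6), which is independent of $n$ and $k$, cannot be made absolute. We have not optimized the numerical constants.
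- The lower bounds in (2.2) and (2.6) use only that $P$ is Hermitian. They hold for every iteration $x^{(k)}=x^{(k-1)}+M_k(b-Ax^{(k-1)})$ with prescribed Hermitian $M_k$, even indefinite or singular ones.
- The results do not cover nonreal shifts, Krylov acceleration, or preconditioners selected from the current residual.

## 3. Examples

We compare the optimum with the usual choices of preconditioner on two examples. All estimates are analytic.

**Example 1** ([12], the test problem of [2]). Let $m\ge8$, $B=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{m\times m}$, $E=e_1e_m^T+e_me_1^T$ and $B_c=B-E$. The matrix is $A=W+\mathrm iK$, of order $m^2$, where

$$K=I\otimes B+B\otimes I,\qquad W=10\,I\otimes B_c+(9B+B_c)\otimes I.$$

Diagonal dominance of $B\pm E$ gives $0\preceq B_c\preceq2B$. Hence $0\prec W\preceq20K$ and $\sin\theta_n\ge1/\sqrt{401}$.

Let $u$ be a unit eigenvector for the smallest eigenvalue $\lambda<\pi^2/m^2$ of $B$, and let $x=u\otimes\mathbf 1$, where $\mathbf 1$ is the vector of ones. Then $x^TKx\ge2$ and $x^TWx\le11m\lambda$, so $\mu>m/55$. Thus $\delta\to1$ as the mesh is refined. With $V_k=\alpha_kH$, each step multiplies the mode of phase $\theta_1$ by a number of modulus at least $\delta$. Since $-\ln\delta\le1/(2\mu^2)$, every such sequence needs at least $2(m/55)^2\ln(1/\varepsilon)$ steps.

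On the other hand, $W-10K=-10\,I\otimes E-E\otimes I$ has rank at most $4m$. At least $m^2-4m$ phases therefore satisfy $\tan\theta_j=1/10$. It follows that $g\le101^{-1/4}$ and

$$g\longrightarrow\frac1{\sqrt{101}}\approx0.0995\qquad(m\to\infty).$$

For $\varepsilon\le1/21$ we have $g_\varepsilon=g$, and (2.2) yields, uniformly in $m\ge8$,

$$\frac{\ln\varepsilon}{\ln g}\le N(A,\varepsilon)\le\frac{\ln\varepsilon}{\ln g}+162.$$

**Example 2.** Let $n\ge2$ and $A=e^{\mathrm i\Theta}$, with $\theta_1=\cdots=\theta_{n-1}=\frac\pi2-\frac1n$ and $\theta_n=\frac\pi4$. Here $G=I$ and $\frac\pi2-\bar\theta<2/n$. By Proposition 2.1,

$$\rho(T_V)\ge\cos(2/n)\ge e^{-4/n^2}\qquad\text{for every }V\succ0.$$

Every fixed preconditioner therefore needs at least $\frac14n^2\ln(1/\varepsilon)$ steps. For $\varepsilon\le\frac12$, we have $\tau_n=2^{-1/2}$ and $g_\varepsilon\le2^{-1/(2n)}$, so (2.2) gives

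$$N(A,\varepsilon)\le2n\big(\log_2(1/\varepsilon)+36\big)+30.$$

Variable preconditioning can thus reduce the number of steps by a factor of order $n$, even in comparison with the best fixed preconditioner.
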